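# How Much Confounding Can Pass an Identification Test in Dynamic Treatment Models?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huber, Kloiber and Lafférs (2024) use one instrument per treatment to test whether the effect of a treatment sequence is identified. Their argument requires causal faithfulness. This paper drops faithfulness and asks whether confounding becomes easier or harder to hide as the sequence grows longer. Participation follows a dynamic logit model in which a persistent unobservable shifts the odds by a factor of at most $\Gamma$, and each period has a valid instrument with $k$ values. There is a sharp threshold at $\Gamma=k^2$. Below it, the largest bias compatible with the testable implication for the outcome vanishes exponentially in the number of periods $T$. Above it, that bias approaches the entire range of the outcome, and at the threshold it stays away from both extremes. More generally, an explicit index locates the threshold for every treatment sequence and every pattern of state dependence. Matching upper and lower bounds show that the transition has width $T^{-2/3}$.

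*JEL Classification:* C12, C21, C23, C26

## 1 Introduction

Dynamic treatment evaluation compares sequences of interventions, such as attending a training program in every quarter versus never attending. It usually assumes that no unobservable drives both participation and the outcome. A lasting trait like motivation is the obvious threat. It acts on every participation decision, so the group that follows a long sequence can be highly selected even if each decision is only mildly confounded.

Huber, Kloiber and Lafférs (2024), henceforth HKL, propose to check identification with a separate instrument for each decision. If motivation matters for the outcome, then people who participated despite discouraging instrument values should fare differently from those who were encouraged. Faithfulness guarantees that such a difference appears. HKL also discuss violations that leave no trace in factual outcomes, and regard them as implausible.

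This paper asks how large the bias from such violations can be, and how it depends on the length of the sequence. Each additional period compounds the selection, but it also supplies another instrument from which the confounding must hide. I show that either force can prevail in a dynamic logit model, and determine which one does.

For participation in every period, the rule is simple. Let $\rho_z$ be the factor by which the unobservable can raise the participation probability at instrument value $z$. As the sequence grows, the worst-case bias tends to zero if and only if
$$\sum_z \rho_z^{-1/2}>1 .$$
Binary instruments therefore overcome any persistent confounder that raises participation less than fourfold. Without the test, every such confounder can eventually produce the maximal bias.

The testing approach goes back to Entner, Hoyer and Spirtes (2013), de Luna and Johansson (2014), and Huber and Kueck (2022). Guo et al. (2014) stress that it needs further assumptions to speak to population effects. My further assumption is a dynamic version of the sensitivity model of Rosenbaum (1987). Olivas-Martinez and Tchetgen Tchetgen (2026) combine an instrument with a different sensitivity model for a single treatment. Michael et al. (2020) obtain exact identification with time-varying instruments, for which a linear combination of the participation probabilities must be free of the unobservable. That condition fails here, and the question is how nearly it holds for a whole sequence.

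The polynomial structure of logit likelihoods is familiar from panel data (Dobronyi, Gu and Kim, 2021). Chernozhukov et al. (2013) and Davezies, D'Haultfœuille and Laage (2021) give sufficient conditions for bounds on average effects to shrink exponentially in $T$. Their targets concern the repeated choice itself, about which all choice sequences are informative. A potential outcome is observed under one sequence only.

Mathematically, $k^2$ corresponds to the classical threshold for incomplete polynomials (Lorentz, 1977; Saff and Varga, 1978; von Golitschek, 1980), which arise here in the limit of rare participation. The proof borrows the discretization of logarithmic potentials from weighted approximation (Totik, 1994), where the role of endpoints was studied by Kuijlaars (1996). The contribution is the threshold for causal bias, its closed form for arbitrary sequences and first stages, and uniform two-sided bounds through the transition.

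Section 2 sets out the model, Section 3 states the main results, and Section 4 varies the assumptions. Section 5 concludes. All proofs are in the Appendix.

## 2 Assumptions and implications with a persistent confounder

We observe $Z_1,D_1,\dots,Z_T,D_T,Y$ in this order. The instruments satisfy $Z_t\in\{1,\dots,k\}$ with $k\ge2$, and the treatments $D_t$ are binary. Write $Z$ and $D$ for the full sequences and $H_t=(Z_1,D_1,\dots,Z_{t-1},D_{t-1})$ for the history. The potential outcomes $Y(d)$, $d\in\{0,1\}^T$, and an unobservable $U$ take values in $[0,1]$. Their joint distribution is unrestricted. Everything may be read as conditional on pre-treatment covariates. HKL consider $T=2$ and call $D_2$ the mediator.

**Assumption 1 (Valid instruments).** $Y=Y(D)$. Given $H_t$, the instrument $Z_t$ is independent of $(U,\{Y(d)\}_d)$ and takes each value with positive probability.

Granting instrument validity isolates the ability of the test to detect confounding. Earlier treatments may affect later instruments.

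**Assumption 2 (Persistent logistic selection).** For some $\Gamma>1$ and all $t$,
$$\operatorname{logit}\Pr\big(D_t=1\mid H_t,Z_t,U,\{Y(d)\}_d\big)=a_t(Z_t,D_1,\dots,D_{t-1})+U\log\Gamma .$$

The intercepts $a_t$ allow arbitrary time effects and state dependence. The substantive restriction is that the same $U$ enters every period, without interacting with the instrument on the logit scale.

**Assumption 3 (Relevance).** For every $t$ and every treatment history, the $k$ intercepts are distinct.

This is observable. It says that, given $H_t$, the $k$ instrument values produce different participation rates.

Fix a sequence $d$ and let $\theta=E[Y(d)]$. The testable implication is that, for some constant $\mu$,
$$E[Y\mid D=d,Z=z]=\mu\qquad\text{for all }z\in\{1,\dots,k\}^T. \tag{TI}$$
For $T=2$, this is the joint conditional-mean version of HKL's implications (TIc) and (TId). When it holds, the estimand based on sequential ignorability equals $\mu$. Let $B$ be the supremum of $|\theta-\mu|$ over all distributions of $(U,\{Y(d)\}_d)$ that satisfy (TI), for given $\Gamma$ and intercepts.

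Denote by $\pi_t(j\mid z,u)$ the probability of $D_t=j$ when $Z_t=z$, $U=u$ and past treatments follow $d$. Define
$$L_z(u)=\prod_{t=1}^T\pi_t(d_t\mid z_t,u),\qquad \mathcal S=\operatorname{span}\{L_z\}_z,\qquad R=\min_{h\in\mathcal S,\ h>0}\frac{\max_u h(u)}{\min_u h(u)} .$$
The minimum exists because $\mathcal S$ has finite dimension.

**Lemma 1.** *Under Assumptions 1 and 2, (TI) with $0<\mu<1$ implies*
$$|\operatorname{logit}\theta-\operatorname{logit}\mu|\le\log R .$$
*Every such pair $(\theta,\mu)$ occurs in a model with binary outcome and $Y\perp\!\!\!\perp Z\mid D$. Consequently,*
$$B=\tanh\big(\tfrac14\log R\big).$$

Thus $R$ is the amount of selection that survives the test. Testing full independence at every treatment sequence would not reduce it.

## 3 Bias in long treatment sequences

For $j\in\{0,1\}$, define the risk ratios and indices
$$\rho^j_{tz}=\frac{\max_u\pi_t(j\mid z,u)}{\min_u\pi_t(j\mid z,u)},\qquad 
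\Delta_j=\frac1T\sum_{t=1}^T\Big[\sum_{z=1}^k(\rho^j_{tz})^{-1/2}-\Gamma^{-|d_t-j|/2}\Big].$$
Here $1<\rho^j_{tz}<\Gamma$. Put
$$\Delta=\min(\Delta_0,\Delta_1),\qquad \lambda=T|\Delta|^{3/2}.$$

**Theorem 1.** *Under Assumptions 1–3, there are positive constants $c,C,\Delta_*,T_0$, depending only on $k$ and $\Gamma$, such that the following holds for all $T\ge T_0$, all sequences $d$ and all intercepts.*

*(a) If $\Delta\ge0$, then $\log R\le Ce^{-c\lambda}$. If $0\le\Delta\le\Delta_*$, then also $\log R\ge ce^{-C\lambda}$.*

*(b) If $\Delta\le0$, then $c(1+\lambda)\le\log R\le C(1+\lambda)$.*

By Lemma 1, the bias is negligible when $T^{2/3}\Delta$ is large and positive, and nearly maximal when it is large and negative.

The usual contrast compares the two constant sequences, for which the criterion simplifies.

**Corollary 1 (Always or never treated).** *Let $d=(j,\dots,j)$, and let the intercepts along $d$ be fixed and constant over time. Put $S=\sum_z(\rho_z^j)^{-1/2}$. As $T\to\infty$:*

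- *if $S>1$, then $B\to0$ exponentially;*
- *if $S=1$, then $B$ stays bounded away from $0$ and $1$;*
- *if $S<1$, then $B\to1$ exponentially.*

For example, take $j=1$, $k=2$ and $\Gamma=9$, and let $p_z$ be the participation probability at $U=0$. Then $S=(\sqrt{1+8p_1}+\sqrt{1+8p_2})/3$. The three cases occur at $(p_1,p_2)=(0.1,0.3)$, $(0.055,0.28)$ and $(0.05,0.2)$, respectively.

A researcher need not know the intercepts. Let $B_T^*$ be the supremum of $B$ over all sequences and all intercepts satisfying Assumption 3.

**Corollary 2 (The threshold $\Gamma=k^2$).** *If $\Gamma<k^2$, then $B^*_T\to0$ exponentially. If $\Gamma=k^2$, then $B_T^*$ stays bounded away from $0$ and $1$ as $T\to\infty$. If $\Gamma>k^2$, then $B^*_T\to1$ exponentially.*

For intuition, suppose participation is rare and put $v=\Gamma^U$. Always participating then reweights the population by roughly $v^T$. The test allows this weight to be multiplied by any polynomial of degree $(k-1)T$. The product can be made asymptotically constant on $[1,\Gamma]$ exactly when $\Gamma<k^2$.

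The worst-case bias of a contrast between two sequences lies between the larger of their two values of $B$ and the sum. The lower bound holds because the construction for Lemma 1 sets all other potential outcomes to zero.

## 4 Modifications of the model and of the test

**Proposition 1.** *Let $d=(1,\dots,1)$, with distinct intercepts $a_z$ that are constant over time.*

*(a) Let $k=2$, and replace the logistic link by a positive real-analytic distribution function $G$ with $(\log G)''<0$, such as the probit link. There is $\Gamma_0>1$ such that $B\le2^{-T}$ for all $\Gamma<\Gamma_0$ and all $T$.*

*(b) In the logit model, let each period have its own unobservable $U_t\in[0,1]$, with unrestricted joint distribution. Then $B\to1$ exponentially for every $\Gamma>1$.*

*(c) Let $\rho=\min_z\rho^1_z$. Some model satisfying Assumptions 1–3 has $\theta=1/2$, while all conditional means in (TI) lie in $[1-\rho^{-T},1]$.*

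*(d) Under Assumptions 1–3 with $Z_2\perp\!\!\!\perp Z_1\mid D_1$, the condition $D_2\perp\!\!\!\perp Z_1\mid D_1$ holds only if $U$ is constant.*

Part (a) shows that vanishing bias is not peculiar to the logit link. Part (b) shows that persistence is essential. By part (c), Theorem 1 is a result on identification and gives no guarantee for a test with fixed tolerance.

Part (d) explains the focus on the outcome. HKL's implication for the mediator, (TIb), rejects all persistent heterogeneity in participation, even when it is unrelated to the outcome and hence harmless for dynamic effects.

## 5 Conclusion

Repeated instruments can asymptotically take the place of faithfulness when the confounder is persistent. In the dynamic logit model, they do so uniformly over sequences and first stages exactly when $\Gamma<k^2$. The bounds describe the worst case over latent distributions, so the identified set for a particular observed distribution may be smaller. Post-treatment covariates, natural direct and indirect effects, and finite-sample inference are not covered.

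## A Appendix

### A.1 Proof of Lemma 1

By Assumptions 1 and 2,
$$E[Y\mid D=d,Z=z]=\frac{E[Y(d)L_z(U)]}{E[L_z(U)]}.$$
Hence (TI) gives $E[(Y(d)-\mu)h(U)]=0$ for all $h\in\mathcal S$. If $\mu\in\{0,1\}$, then $\theta=\mu$. Otherwise, for positive $h$,
$$\frac{\mu}{1-\mu}=\frac{E[Y(d)h(U)]}{E[(1-Y(d))h(U)]}.$$
The right side is within a factor $\max h/\min h$ of $\theta/(1-\theta)$, which proves the bound.

For sharpness, let $\mathcal C$ be the convex hull of $\{(L_z(u))_z:u\in[0,1]\}$, and let $1<r\le R$. If the compact convex sets $\mathcal C$ and $r\mathcal C$ were disjoint, separation would give $h\in\mathcal S$ with $\max h<r\min h$. This forces $\min h>0$ and contradicts the definition of $R$. So there are probability measures $\nu_0,\nu_1$ with
$$\int L_z\,d\nu_0=r\int L_z\,d\nu_1\quad\text{for all }z. \tag{A.1}$$
For $r=1$, take $\nu_0=\nu_1$.

Let $Y(d)$ be Bernoulli$(\theta)$, draw $U$ from $\nu_{Y(d)}$, and set all other potential outcomes to zero. The odds of $Y=1$ given $D=d$ and $Z=z$ equal $\theta/(r(1-\theta))$ for every $z$. Exchanging $\nu_0$ and $\nu_1$ gives the opposite sign. Finally, two probabilities whose logits differ by $\log R$ are furthest apart at logits $\pm\frac12\log R$. ∎

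### A.2 Preliminaries for Theorem 1

Constants $c,C>0$ depend only on $k$ and $\Gamma$ and may change between lines. The notation $f\asymp g$ means $cg\le f\le Cg$.

**Change of variable.** Put $\gamma=\Gamma^{1/4}$, $N=(k-1)T$, $\alpha=\cos^2(\varphi/2)$ and $\beta=\sin^2(\varphi/2)$. For $\sigma>0$, define
$$m_\sigma(\varphi)=\alpha+\sigma^2\beta,\qquad f_\sigma(\zeta)=\frac{1+\sigma+(1-\sigma)\zeta}{2},\qquad P_\sigma=\frac{\sigma}{m_\sigma}.$$
Then $m_\sigma(\varphi)=f_\sigma(e^{i\varphi})f_\sigma(e^{-i\varphi})$. Moreover, $P_\sigma$ is the Poisson kernel at the point $(\sigma-1)/(\sigma+1)$, so it has mean one.

Parametrize $u\in[0,1]$ by $\varphi\in[0,\pi]$ through $\Gamma^u=m_\gamma/m_{1/\gamma}$, and extend functions evenly to the circle. If $a$ is the intercept for $(t,z)$ along $d$, let
$$s_{tz}^2=\frac{\gamma^{-2}+e^a\gamma^2}{1+e^a},\qquad \sigma_t=\gamma^{2d_t-1}.$$
Then $\pi_t(d_t\mid z,u)$ is a positive multiple of $m_{\sigma_t}/m_{s_{tz}}$. Also, $\rho^1_{tz}=\gamma^2/s_{tz}^2$ and $\rho^0_{tz}=\gamma^2s_{tz}^2$. Define
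$$F=\frac{\prod_{t,z}f_{s_{tz}}}{\prod_tf_{\sigma_t}},\qquad F^*(\zeta)=\zeta^NF(1/\zeta),\qquad K=\sum_{t,z}P_{s_{tz}}-\sum_tP_{\sigma_t}.$$
The function $K$ has mean $N$, with $K(0)=\gamma T\Delta_1$ and $K(\pi)=\gamma T\Delta_0$.

For fixed $t$, the $m_{s_{tz}}$ are pairwise non-proportional linear forms in $(\alpha,\beta)$, by Assumption 3. The $k$ products that omit one of them therefore span all forms of degree $k-1$. These are the polynomials in $\cos\varphi$ of degree at most $k-1$. Multiplying over $t$ gives
$$\mathcal S=\{p(\varphi)/|F(e^{i\varphi})|^2:\ p\text{ is a cosine polynomial of degree}\le N\}.$$
For a complex polynomial $q$ of degree at most $N$, we may take $p=|q(e^{i\varphi})|^2+|q(e^{-i\varphi})|^2$. Hence
$$R\le\frac{\max_{|\zeta|=1}|q/F|^2}{\min_{|\zeta|=1}|q/F|^2}. \tag{A.2}$$

**Two identities.** Let
$$\Lambda f(\varphi)=\frac1{2\pi}\int_{-\pi}^{\pi}\log|e^{i\varphi}-e^{i\psi}|^2f(\psi)\,d\psi .$$
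This operator annihilates constants and multiplies the $n$th Fourier coefficient by $-1/|n|$ for $n\ne0$. Thus $\Lambda P_\sigma=\log m_\sigma+\text{const}$, and
$$\Lambda K=\log|F(e^{i\varphi})|^2+\text{const}. \tag{A.3}$$

Choose $\eta_0>0$ so that all $f_\sigma$ with $1/\gamma\le\sigma\le\gamma$ are uniformly bounded away from zero on $|\zeta|\le e^{2\eta_0}$. Then $K$ is analytic on $|\operatorname{Im}\varphi|\le\eta_0$, where it and its first four derivatives are $O(T)$. Logarithmic differentiation gives $(F^*/F)(e^{i\varphi})=\exp(i\int_0^\varphi K)$. For real $\psi$ and $0\le y\le\eta_0$, it follows that
$$\big|(F^*/F)(e^{i\psi\pm y})\big|=e^{\pm g(\psi,y)},\qquad g(\psi,y)=\int_0^y\operatorname{Re}K(\psi+i\tau)\,d\tau . \tag{A.4}$$

**The shape of $K$.** Call a function *regular* if it is $\asymp b_1\alpha+b_2\beta+b_3\alpha\beta$ for some $b_1,b_2,b_3\ge0$. Positive constants are regular, as are sums of two regular functions.

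Put $w=\gamma/(m_\gamma m_{1/\gamma})$. Since $m_\gamma m_{1/\gamma}=1+(\gamma-1/\gamma)^2\alpha\beta$, we have $c\le w\le\gamma$ and $w(0)=w(\pi)=\gamma$. Let $\Delta'=\min\{\Delta,1/(2\gamma)\}$.

**Lemma 2.** *The function $K_0=K-T\Delta'w$ is regular, and $K_0\ge c_0T\sin^2\varphi$ for a constant $c_0>0$.*

*Proof.* Direct multiplication verifies
$$m_\gamma m_{1/\gamma}P_\sigma=\sigma\alpha+\frac\beta\sigma+\alpha\beta\,\frac{(\sigma^2-\gamma^{-2})(\gamma^2-\sigma^2)}{\sigma m_\sigma}.$$
The last term vanishes at $\sigma=\sigma_t$ and is nonnegative at $\sigma=s_{tz}$. Therefore
$$m_\gamma m_{1/\gamma}K_0=\gamma T(\Delta_1-\Delta')\alpha+\gamma T(\Delta_0-\Delta')\beta+\alpha\beta\sum_{t,z}\frac{b_{tz}}{m_{s_{tz}}}$$
with $b_{tz}\ge0$. All the $m$'s are $\asymp1$, so $K_0$ is regular. Its mean is at least $N-T/2\ge T/2$, so one of its three coefficients is at least $cT$. Each of $\alpha$, $\beta$ and $\alpha\beta$ is at least $\frac14\sin^2\varphi$. ∎

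**Lemma 3.** *If $\tilde K$ is regular with mean $N$, there is a polynomial $Q$ of degree $N$, with all zeros in $|\zeta|<1$, such that $\big|\log|Q(e^{i\varphi})|^2-\Lambda\tilde K(\varphi)\big|\le C$ for all real $\varphi$.*

*Proof.* Let $\nu=\tilde K\,d\varphi/2\pi$. For each of $\alpha$, $\beta$ and $\alpha\beta$, both the mean and the supremum over an arc $I$ are $\asymp(|I|+\operatorname{dist}(I,\text{zero set}))^2$. Consequently, for arcs $I\subset J$,
$$\sup_J\tilde K\le C\frac{\nu(J)}{|J|},\qquad \frac{\nu(I)}{\nu(J)}\ge c\Big(\frac{|I|}{|J|}\Big)^3. \tag{A.5}$$

Cut the circle into $N$ arcs $I_j$ of $\nu$-mass one. Let $\ell_j$ be the length of $I_j$ and $\varphi_j$ its $\nu$-centroid, viewing the arc as a real interval. Choose $r_j\in(0,1)$ with $(1-r_j)^2/r_j=\ell_j^2$, and set $Q(\zeta)=\prod_jr_j^{-1/2}(\zeta-r_je^{i\varphi_j})$. The difference to be bounded is $\sum_je_j$, where
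$$e_j=\log\big(|e^{i\varphi}-e^{i\varphi_j}|^2+\ell_j^2\big)-\int_{I_j}\log|e^{i\varphi}-e^{i\psi}|^2\,d\nu(\psi).$$

Put $\delta_j=\ell_j+\operatorname{dist}(\varphi,I_j)$. If the distance is at least $\ell_j$, expand the integrand around $\varphi_j$. The linear term integrates to zero and the second derivative is $O(\delta_j^{-2})$. If the distance is smaller, both terms of $e_j$ equal $\log\ell_j^2+O(1)$, because the density on $I_j$ is at most $C/\ell_j$. In both cases, $|e_j|\le C\ell_j^2/\delta_j^2$.

Now group the arcs by $2^{n-1}<\delta_j\le2^n$, $n\in\mathbb Z$. A nonempty group lies in the arc $J_n$ of points within distance $2^n$ of $\varphi$, and $|J_n|\asymp2^n$. By (A.5), its members have $\ell_j\le C2^n\nu(J_n)^{-1/3}$. Their lengths sum to at most $2^{n+1}$, so the group contributes at most $C\nu(J_n)^{-1/3}$.

If $n_0$ indexes the first nonempty group, the first inequality in (A.5) gives $1\le\nu(J_{n_0})\le C2^{n_0-n}\nu(J_n)$. The contributions are therefore bounded by a convergent geometric series. ∎

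### A.3 Proof of Theorem 1

**Upper bound for $\Delta\ge0$.** By Lemma 2, $K$ is regular. Since $\Delta\le k$, we have $\Delta'\ge c\Delta$, and so $K\ge cT(\Delta+\sin^2\varphi)$. Lemma 3 and (A.3) give, after rescaling, a polynomial $Q$ with $|Q|\asymp|F|=|F^*|$ on the unit circle. Thus $\log R\le C$ by (A.2), which settles the case of bounded $\lambda$.

For large $\lambda$, note that $Q/F^*$ is analytic and nonzero on $|\zeta|\ge1$, including infinity. By the maximum principle, $|Q|\asymp|F^*|$ throughout that region. Let $q$ be the polynomial of degree below $N$ that interpolates $F$ at the zeros of $Q$. For $|\zeta|=1$ and $0<\eta\le\eta_0$, Hermite's formula gives
$$F(\zeta)-q(\zeta)=\frac{Q(\zeta)}{2\pi i}\oint_{|\xi|=e^\eta}\frac{F(\xi)\,d\xi}{Q(\xi)(\xi-\zeta)}.$$
By (A.4), therefore,
$$|1-q/F|\le\frac C\eta\int_{-\pi}^\pi e^{-g(\psi,\eta)}\,d\psi .$$

Because $K$ is real on the real line, $\operatorname{Re}K(\psi+i\tau)=K(\psi)+O(T\tau^2)$. Take $\eta$ to be a sufficiently small constant multiple of $\sqrt\Delta$. Then
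$$g(\psi,\eta)\ge\eta K(\psi)-CT\eta^3\ge c\lambda+c\eta T\sin^2\psi .$$
It follows that $|1-q/F|\le C(T\eta^3)^{-1/2}e^{-c\lambda}\le Ce^{-c\lambda}$. Now (A.2) gives $\log R\le Ce^{-c\lambda}$.

**Upper bound for $\Delta<0$.** Put $\varepsilon=c_0/16$, and define $\eta>0$ by $\varepsilon\eta^2=10\gamma|\Delta|$. If $\eta>1/2$, then $\lambda\ge cT$, and the bound $R\le\Gamma^T$ obtained from any single $L_z$ suffices. Otherwise, let
$$\Psi(\varphi)=\eta\big[P_{1/\eta}(2\varphi)-P_{1/(2\eta)}(2\varphi)\big]
=\frac{\eta^2}{\eta^2\cos^2\varphi+\sin^2\varphi}-\frac{2\eta^2}{4\eta^2\cos^2\varphi+\sin^2\varphi}.$$
This function has mean zero and $|\Psi|\le1$. It satisfies $\Psi\ge3/10$ where $|\sin\varphi|\le\eta/2$. Moreover,
$$\Lambda\Psi=\frac\eta2\log\frac{m_{1/\eta}(2\varphi)}{m_{1/(2\eta)}(2\varphi)}+\text{const},$$
which oscillates by at most $\eta\log2$.

Consider
$$\tilde K=K+\varepsilon T\eta^2\Psi=K_0+\varepsilon T\eta^2\Big(\Psi-\frac{w}{10\gamma}\Big).$$
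Where $|\sin\varphi|\le\eta/2$, the last bracket lies in $[1/5,1]$. Elsewhere its absolute value is at most $1.1$, while $K_0\ge4\varepsilon T\eta^2$. Thus $\tilde K\asymp K_0+T\eta^2$ is regular, and it has mean $N$. Lemma 3, (A.3) and (A.2) yield $\log R\le C+CT\eta^3\le C(1+\lambda)$.

**A growth inequality.** Let $h=p/|F|^2$ attain $R$, scaled so that $1\le h\le R$ on the real line. It extends analytically to $|\operatorname{Im}\varphi|\le\eta_0$. With $\zeta=e^{i\varphi}$, the function $hF^*/F=\zeta^Np/F^2$ is analytic on the closed unit disc. The maximum principle, (A.4) and conjugate symmetry give the Bernstein–Walsh type inequality
$$|h(\psi\pm iy)|\le R\,e^{g(\psi,y)},\qquad 0\le y\le\eta_0. \tag{A.6}$$
Choose $\varphi_0\in\{0,\pi\}$ with $K(\varphi_0)=\gamma T\Delta$. Since $K$ is even around $\varphi_0$, for complex $|\tau|\le\eta_0$ we have
$$K(\varphi_0+\tau)=\gamma T\Delta+\kappa\tau^2+O(T|\tau|^4),\qquad|\kappa|\le CT. \tag{A.7}$$

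**Lower bound for $\Delta<0$.** Let $r$ be a sufficiently small constant multiple of $|\Delta|^{1/2}$, noting that $|\Delta|\le1$. On the disc of radius $r$ around $\varphi_0$, (A.7) gives $\operatorname{Re}K\le-T|\Delta|/2$, so $g(\psi,y)\le-T|\Delta|y/2$. Averaging the subharmonic function $\log|h|$ over the boundary circle and using (A.6), we obtain
$$0\le\log h(\varphi_0)\le\log R-T|\Delta|r/\pi .$$
Hence $\log R\ge c\lambda$.

**Lower bound for $|\Delta|\le\Delta_*$.** For small $\Delta_*$, we have $\Delta'=\Delta$ and $K_0(\varphi_0)=0$. Lemma 2 then gives $\kappa\ge c_0T-CT|\Delta|\ge c_0T/2$. Thus
$$g(\varphi_0,y)\le\gamma T|\Delta|y-c_0Ty^3/6+CTy^5.$$
Let $r=A\max\{|\Delta|^{1/2},T^{-1/3}\}$. First choose the constant $A\ge1$ large, and then choose $\Delta_*$ and $T_0$ so that $r$ is small. This gives
$$g(\varphi_0,r/2)\le-c_1Tr^3\le-c_1$$
for a constant $c_1>0$.

If $\log R\ge c_1/2$, the bound $\log R\ge ce^{-C\lambda}$ is immediate. Otherwise, (A.6) implies
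$$|h(\varphi_0+ir/2)-1|\ge1-e^{-c_1/2}.$$
On the upper half-disc of radius $r$ around $\varphi_0$, (A.6) and (A.7) give $|h-1|\le Ce^{CTr^3}\le Ce^{C\lambda}$. On its diameter, $|h-1|\le R-1$.

Let $\omega\in(0,1)$ be the harmonic measure of the diameter at $\varphi_0+ir/2$, which is an absolute constant. The two-constants theorem yields
$$1-e^{-c_1/2}\le(R-1)^\omega\,(Ce^{C\lambda})^{1-\omega}.$$
Since $R$ is bounded in this case, we again obtain $\log R\ge ce^{-C\lambda}$.

This completes (a). For the lower bound in (b), use $\log R\ge c\lambda$ if $\lambda\ge1$. If $\lambda<1$, then $|\Delta|<T^{-2/3}\le\Delta_*$ for large $T_0$, and the last bound gives $\log R\ge c$. ∎

### A.4 Proofs of the corollaries and of Proposition 1

*Corollary 1.* Here $\Delta_j=S-1$ and $\Delta_{1-j}\ge(k-1)\Gamma^{-1/2}>0$. So $\Delta$ does not depend on $T$ and has the sign of $S-1$. Apply Theorem 1 and Lemma 1. ∎

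*Corollary 2.* We always have $\Delta\ge k\Gamma^{-1/2}-1$. This gives the upper bounds for $\Gamma\le k^2$. For $d=(1,\dots,1)$ and intercepts tending to $-\infty$, we have $\rho^1_{tz}\to\Gamma$ and hence $\Delta\to k\Gamma^{-1/2}-1$. If $\Gamma=k^2$, we can therefore arrange $\Delta\ge0$ and $\lambda\le1$ for each $T$. If $\Gamma>k^2$, we can fix $\Delta<0$. Theorem 1 gives the lower bounds. ∎

*Proposition 1(a).* Lemma 1 used only positivity and continuity of the $L_z$, so it still applies. Write $v=u\log\Gamma$ and $x(v)=G(a_2+v)/G(a_1+v)$. Then $\mathcal S$ consists of the functions $G(a_1+v)^Tp(x(v))$ with $\deg p\le T$.

Since $(\log G)''<0$, we have $x'(0)\ne0$. For small $v$, we can thus write $1/G(a_1+v)=f(x(v))$, where $f$ is analytic and bounded by some $M\ge1$ on a disc $|x-x(0)|\le r$. Choose $\Gamma_0$ so that this representation holds and $|x(v)-x(0)|\le r/(2M)$ for $0\le v\le\log\Gamma_0$.

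By Cauchy's estimates, the Taylor polynomial of degree $T$ of $f^T$ has error at most $M^T\sum_{n>T}(2M)^{-n}\le2^{-T}$ there. As $G\le1$, some $h\in\mathcal S$ satisfies $|h-1|\le2^{-T}$. Hence $B\le(R-1)/(R+1)\le2^{-T}$.

*(b).* Let $R_1$ be the value of $R$ for one period. The form $m_\gamma$ does not divide $\prod_zm_{s_{1z}}$, so $1\notin\mathcal S$ and $R_1>1$. Take $\nu_0,\nu_1$ from (A.1) with $r=R_1$. Their $T$-fold products satisfy (A.1) for $(U_1,\dots,U_T)$ with $r=R_1^T$. The construction in A.1 gives $B\ge\tanh(\frac T4\log R_1)$.

*(c).* Let $Y(d)=U$ be a fair binary variable. The odds of $Y=1$ given $D=d$ and $Z=z$ equal $\prod_t\rho^1_{z_t}\ge\rho^T$.

*(d).* The distributions of $U$ given $D_1=1$ and two different values of $Z_1$ have a strictly monotone likelihood ratio, proportional to $m_{s_{1z}}/m_{s_{1z'}}$. The probability of $D_2=1$ given $D_1=1$, $Z_1$ and $U$ does not depend on $Z_1$ and increases strictly in $U$. Its means under the two distributions therefore differ unless $U$ is constant. ∎
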